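# PAC learning implies online learning for quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the outcomes of measurements on an unknown quantum state is far cheaper than tomography, and cheaper still if the state lies in a known class $\mathcal U$. Arunachalam, Quek and Smolin proved a chain of implications from private PAC learning of such a class to online learning, and bounded the online complexity by the Holevo capacity of $\mathcal U$. Ordinary PAC learning is not a hypothesis anywhere in their chain, and for general concept classes it is much weaker than online learning. Is it weaker for classes of quantum states?

We show that it is not. For every class of states in any dimension, evaluated on all two-outcome measurements, the sequential and ordinary fat-shattering dimensions satisfy $\mathsf{sfat}_\gamma=O((1+\mathsf{fat}_{\gamma/16})/\gamma^2)$. Further, if the average regret over $T$ rounds is at most $r\ge T^{-1/2}$ when the measurements are announced in advance, then it is $O(r\sqrt{\log(2/r)})$ when they are chosen adaptively. The factors $1/\gamma^2$ and $\sqrt{\log(2/r)}$ are both optimal. As applications, we obtain converses to the Holevo bound, and we turn any PAC learner into a purely differentially private one whose sample complexity does not depend on the dimension.

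## 1 Introduction

A full description of an $n$-qubit state takes exponentially many experiments to obtain. Often one only needs to predict the probability $\operatorname{Tr}(E\rho)$ that a measurement $E$ accepts the state $\rho$. At constant accuracy this takes $O(n)$ examples if the measurements are random [Aar07], and $O(n)$ mistakes if an adversary chooses them [ACH+18].

Usually one also knows something about $\rho$ beforehand, such as its energy or the noisy channel that produced it. Arunachalam, Quek and Smolin [AQS21] therefore studied arbitrary classes $\mathcal U$ of states and related several models of learning them. In this paper we show that the agreement between the random and adversarial settings extends to every class.

### 1.1 Background: models of interest

We describe the models informally here and define them in Section 2.

**PAC learning.** The learner sees measurements drawn from an unknown distribution, with approximate acceptance probabilities. It must then predict well on a fresh measurement. The number of examples needed is governed by the fat-shattering dimension $\mathsf{fat}_\gamma(\mathcal U)$.

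**Online learning.** An adversary presents measurements one at a time, and the learner predicts before it gets feedback. The number of mistakes is governed by the sequential fat-shattering dimension $\mathsf{sfat}_\gamma(\mathcal U)\ge\mathsf{fat}_\gamma(\mathcal U)$. When the feedback need not come from a state, one measures regret against the best state in $\mathcal U$.

**Holevo capacity.** Let $\chi(\mathcal U)$ be the supremum of the Holevo information over ensembles in $\mathcal U$. The bound of [AQS21, Section 6.1] is $\mathsf{sfat}_\gamma(\mathcal U)=O(\chi(\mathcal U)/\gamma^2)$. It can be arbitrarily loose. The states $(1-p)|0\rangle\langle0|+p|i\rangle\langle i|$, $1\le i\le N$, have $\chi=p\log N$, although $\mathsf{sfat}_\gamma=0$ for $\gamma>p/2$.

For general function classes, $\mathsf{sfat}$ is not bounded by any function of $\mathsf{fat}$. This gap also occurs for states if the measurements are restricted. On the measurements $\sum_{i\le x}|i\rangle\langle i|$, the states $|1\rangle,\dots,|N\rangle$ are threshold functions, with $\mathsf{fat}=1$ and $\mathsf{sfat}=\lfloor\log N\rfloor$. But the dimension that [AQS21] bound by $\chi$ is taken over *all* two-outcome measurements, and there the gap in this example closes. So we ask:

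> *Is there a class of quantum states that is easy to PAC learn but hard to learn online?*

### 1.2 Overview of main results

The answer is no. Figure 1 shows the implications that we prove.

$$
\begin{array}{ccccc}
\text{PAC}\longrightarrow\mathsf{fat}&\overset{\text{Section 3}}{\longrightarrow}&\text{Domination}&\overset{\text{Section 4}}{\longrightarrow}&\mathsf{sfat}\longrightarrow\text{Online}\\
&&\big\downarrow\,\star&&\\
&&\text{Pure DP PAC}&&
\end{array}
$$

*Figure 1. No arrow depends on the dimension of the Hilbert space. At fixed accuracy the horizontal arrows have linear overhead. The arrow $\star$ has exponential overhead, which is unavoidable. Unlabelled arrows were known.*

**Conceptual contribution.** Say that $\mathcal U$ is *$(K,q)$-dominated* if a single state $\sigma$ satisfies $\operatorname{Tr}(\rho-K\sigma)_+\le q$ for all $\rho\in\mathcal U$. The least such $\log K$ is a radius of $\mathcal U$ in smoothed max-relative entropy. We show that this one-shot quantity controls both fat-shattering dimensions from above and below. It plays the role of the number of qubits for the class.

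### 1.3 Proof techniques and further contributions

**1. PAC learning implies domination.** If an ensemble in $\mathcal U$ is not dominated by its mean, random coding gives a large code that can be decoded with noticeable probability. The measurements that read the bits of the message are then shattered.

**2. Domination implies online learning.** An online adversary defines a martingale of states, and we must bound its movement in trace norm. Replacing each state by an exactly dominated one costs $\sqrt q$ in trace distance, which would lead to $\mathsf{fat}$ at scale $\gamma^2$. We avoid this loss by writing each state as a sum of products $BC^\dagger$ in which only $B$ is dominated.

**Result 1.1** (Theorems 4.1 and 4.5). *Every class satisfies $\mathsf{sfat}_\gamma=O((1+\mathsf{fat}_{\gamma/16})/\gamma^2)$. For every $\gamma\le1/2$ and $f\ge\log(1/\gamma)$, some class has $\mathsf{fat}_{\gamma/16}=O(f)$ and $\mathsf{sfat}_\gamma\ge f/\gamma^2$.*

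**3. Adaptivity costs a square root of a logarithm in regret.** Regret admits a much closer comparison. The gain of an adaptive adversary splits into about $J=\log(1/r)$ levels, ranging from frequent events that reveal few bits to rare events that reveal many. Imitating only its best level would lose a factor $J$. We instead cut time into $J$ blocks and imitate a different level in each block. A random tree code lets one fixed list of measurements collect all these gains together.

**Result 1.2** (Theorems 5.1 and 5.2). *Let $T^{-1/2}\le r\le1$. If the minimax regret of a class is at most $rT$ for measurements announced in advance, then it is $O(rT\sqrt{\log(2/r)})$ for adaptive measurements. This is tight for all $T^{-1/2}\le r\le1/4$.*

**Comparison to prior work.** For the class of all $n$-qubit states, both dimensions are $O(n/\gamma^2)$ [Aar07, ACH+18]. Later work treats particular cases, such as pure states [MAGR25] and structured measurements [BL26]. For general classes, the previous bounds on $\mathsf{sfat}$ that we know use the dimension or $\chi$, and the example above shows that neither is controlled by $\mathsf{fat}_{\gamma/16}$. Sequential and ordinary Rademacher complexities have been compared under geometric assumptions on the class [RSS12, FRS17]. We make no assumption on the class.

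The closest qualitative results are in Banach space theory. Weakly compact subsets of the predual of a von Neumann algebra are controlled by a single normal state [Ake67], and they are super weakly compact [LR20, Theorem 6.3]. In particular, they contain no separated dyadic trees of unbounded height. Result 1.1 is a sharp finite counterpart of these statements for sets of states. To our knowledge, Results 1.1 and 1.2 are new even for commuting states.

### 1.4 Further applications

***1.* Converses to the Holevo bound.** We show that $\chi\le12+16\int_0^{1/16}\mathsf{fat}_\gamma\,d\gamma$. Moreover, every class is within trace distance $\eta$ of a class with capacity $\mathsf{fat}_{\eta^2/16}+O(\log(1/\eta))$. So small Holevo capacity is, up to perturbation, the only reason a class of states can be learnable.

***2.* Privacy without a dependence on the domain.** In [AQS21, Section 4.2] it is shown that the standard route from stability to privacy must pay for the size of the domain. We take a different route, and learn any class with pure differential privacy from about $2^{\mathsf{fat}}$ examples.

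***3.* Shadow tomography.** The bound for gentle shadow tomography in [AQS21, Section 6.2] is polynomial in $\mathsf{sfat}$. By Result 1.1 it is also polynomial in $\mathsf{fat}$ at a comparable scale.

**Open questions.**

1. Our arguments are information-theoretic. Is there an analogue for measurements with small circuits?
2. Is the condition $r\ge T^{-1/2}$ needed in Result 1.2? It holds automatically, up to a constant factor, if $\mathcal U$ contains two states at constant trace distance.

## 2 Preliminaries

**Notation.** Throughout, $\mathcal U$ is a nonempty set of density matrices on a finite-dimensional space, and a *measurement* is any matrix $0\preceq E\preceq I$. We write $\|\cdot\|_p$ for Schatten norms and $A_+$ for the positive part of a Hermitian matrix. The symbol $\log$ has base 2, and $\lesssim$ hides an absolute constant. The signs $\xi_1,\xi_2,\ldots$ are independent and uniform in $\{\pm1\}$.

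### 2.1 Learning models of interest

**Combinatorial parameters.** Measurements $E_1,\dots,E_T$ are *$\gamma$-shattered* if there are thresholds $a_t$ such that, for every $\xi\in\{\pm1\}^T$, some $\rho\in\mathcal U$ satisfies
$$\xi_t(\operatorname{Tr}(E_t\rho)-a_t)\ge\gamma\quad\text{for all }t.$$
The largest such $T$ is $\mathsf{fat}_\gamma(\mathcal U)$. Allowing $E_t$ and $a_t$ to depend on $\xi_1,\dots,\xi_{t-1}$ defines $\mathsf{sfat}_\gamma(\mathcal U)$.

**PAC learning and privacy.** We use the definitions of [AQS21]. A $(\zeta,\alpha)$-PAC learner receives pairs $(E_i,y_i)$, where the $E_i\sim D$ are independent and $|y_i-\operatorname{Tr}(E_i\rho)|\le\zeta/5$. For every $D$ and $\rho\in\mathcal U$, with probability at least $3/4$ it outputs a function $h$ with
$$\Pr_{E\sim D}\big[|h(E)-\operatorname{Tr}(E\rho)|\ge\zeta\big]\le\alpha.$$
It is $\varepsilon$-DP if changing one pair changes the probability of any set of outputs by a factor of at most $e^\varepsilon$.

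**Mistake bounds.** Given $\gamma$-accurate feedback, the robust standard optimal algorithm of [AQS21, Section 3] errs by more than $5\gamma$ in at most $\mathsf{sfat}_\gamma(\mathcal U)$ rounds.

**Regret.** In round $t$ the learner sees $E_t$, predicts $p_t\in[0,1]$, and then sees an arbitrary outcome $y_t\in\{0,1\}$. Its regret is $\sum_t|p_t-y_t|-\inf_{\rho\in\mathcal U}\sum_t|\operatorname{Tr}(E_t\rho)-y_t|$. Define the Rademacher complexity
$$\mathsf{Rad}_T(\mathcal U)=\sup_{E_1,\dots,E_T}\mathbb E\sup_{\rho\in\mathcal U}\frac1T\sum_{t=1}^T\xi_t\operatorname{Tr}(E_t\rho).$$
Define $\mathsf{SRad}_T(\mathcal U)$ in the same way, with $E_t$ allowed to depend on $\xi_1,\dots,\xi_{t-1}$. By the usual backward induction, the minimax regret is $T\cdot\mathsf{Rad}_T$ when the measurements are announced in advance, and $T\cdot\mathsf{SRad}_T$ when they are adaptive; see [CL06, Chapter 8] and [RST15].

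### 2.2 Other tools of interest

**Variation.** For a matrix-valued function $Z$ on $\{\pm1\}^L$, let $Z_t=\mathbb E[Z\mid\xi_1,\dots,\xi_t]$ and
$$\mathsf V(Z)=\frac1L\sum_{t=1}^L\mathbb E\|Z_t-Z_{t-1}\|_1 .$$
This is a seminorm, and $\mathsf V(Z^\dagger)=\mathsf V(Z)$.

**Lemma 2.1.**

1. *If $Z\succeq0$ everywhere, then $\mathsf V(Z)\le\mathbb E\operatorname{Tr}Z$.*
2. *$2\,\mathsf{SRad}_T(\mathcal U)$ is the supremum of $\mathsf V(X)$ over maps $X:\{\pm1\}^T\to\mathcal U$.*
3. *If $\mathsf{sfat}_\gamma(\mathcal U)\ge T$, then some such $X$ has $\mathsf V(X)\ge2\gamma$.*

*Proof.* Write $Z_t-Z_{t-1}=\xi_t\Delta_t$, where $\Delta_t$ is half the difference of the two possible values of $Z_t$ given the past. If $Z\succeq0$, then $\|\Delta_t\|_1\le\operatorname{Tr}Z_{t-1}$, which proves (1).

For $Z=X$, the matrix $\Delta_t$ is traceless and $\mathbb E\,\xi_t\operatorname{Tr}(E_tX)=\mathbb E\operatorname{Tr}(E_t\Delta_t)$. The maximum over $E_t$ is $\frac12\mathbb E\|\Delta_t\|_1$, which proves (2). For (3), let $X(\xi)$ be the state that realizes the pattern $\xi$, and use $\mathbb E\,\xi_ta_t=0$. ∎

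**Fact 2.2** (Matrix inequalities; see [Bha97] for the first two).

1. *The functions $x/(1+x)$ and $x^s$, $0<s\le1$, are operator monotone on $[0,\infty)$.*
2. *If $BB^\dagger\preceq AA^\dagger$, then $B=AG$ for a contraction $G$.*
3. *If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$* [PS70].
4. *For $1<s\le2$, $\frac12(\|A+B\|_s^2+\|A-B\|_s^2)\ge\|A\|_s^2+(s-1)\|B\|_s^2$* [BCL94].

**Fact 2.3** (Standard estimates for random signs).

1. *$\mathbb E|\xi_1+\dots+\xi_w|\gtrsim\sqrt w$.*
2. *For integers $1\le k\le T$, the maximum of $2^k$ independent copies of $\xi_1+\dots+\xi_T$ has expectation $\gtrsim\sqrt{kT}$.*
3. *If an event $A$ has probability $\pi>0$, then $\|\mathbb E[\xi\,1_A]\|_2\le\pi\sqrt{2\ln(1/\pi)}$.*

The next two lemmas are versions of the smoothing lemma of Datta and Renner [DR09] and the sequential decoding bound of Sen [Sen12].

**Lemma 2.4.** *For $\rho,\tau\succeq0$ there is a contraction $G$ with $\|\rho^{1/2}-\tau^{1/2}G\|_2^2\le\operatorname{Tr}(\rho-\tau)_+$.*

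*Proof.* Let $\Delta=(\rho-\tau)_+$. Since $\rho\preceq\tau+\Delta$, we have $\rho^{1/2}=(\tau+\Delta)^{1/2}G$ for a contraction $G$. Apply Fact 2.2(3) to $\tau+\Delta$ and $\tau$. ∎

**Lemma 2.5.** *For projectors $P_1,\dots,P_N$ there are $\Lambda_i\succeq0$ with $\sum_i\Lambda_i\preceq I$ such that, for every state $\rho$,*
$$\operatorname{Tr}(\Lambda_i\rho)\ge\tfrac12\operatorname{Tr}(P_i\rho)-\sum_{h<i}\operatorname{Tr}(P_h\rho).$$

*Proof.* Measure the projectors in order, and let $\Lambda_i$ describe the event that $P_i$ is the first to accept. Put $\psi=\phi_0=\rho^{1/2}$ and $\phi_i=(I-P_i)\phi_{i-1}$, so that $\operatorname{Tr}(\Lambda_i\rho)=\|P_i\phi_{i-1}\|_2^2$. The decomposition
$$\psi-\phi_i=P_i\psi+(I-P_i)(\psi-\phi_{i-1})$$
is orthogonal. By induction, $\|\psi-\phi_{i-1}\|_2^2\le\sum_{h<i}\operatorname{Tr}(P_h\rho)$. Finally, $\|P_i\psi\|_2^2\le2\|P_i\phi_{i-1}\|_2^2+2\|\psi-\phi_{i-1}\|_2^2$. ∎

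## 3 PAC learning implies domination

In this section we construct the dominating state. The argument is random coding with expurgation, using the threshold tests familiar from [HN03]. For $0<q\le1$, put
$$K_q=2^{\,\mathsf{fat}_{q/16}(\mathcal U)+7}/q^2.$$

**Theorem 3.1.** *Let $X$ be a finitely supported random state in $\mathcal U$, with mean $\sigma$. Then $\mathbb E\operatorname{Tr}(X-K_q\sigma)_+\le q$. Moreover, $\mathcal U$ is $(K_q,q)$-dominated.*

*Proof.* Write $f=\mathsf{fat}_{q/16}(\mathcal U)$ and $K=K_q$, and suppose that the expectation exceeds $q$. Call $\rho$ *good* if $\operatorname{Tr}(\rho-K\sigma)_+\ge q/2$. This trace is at most 1, so $X$ is good with probability at least $q/2$. Hence $\mathbb E[X\mid X\text{ good}]\preceq2\sigma/q$.

Let $N=2^{f+1}$. Draw $\rho_1,\dots,\rho_{2N}$ independently from the law of $X$ conditioned on being good. Let $P_v$ project onto the positive eigenspace of $\rho_v-K\sigma$. Then
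$$\operatorname{Tr}(P_v\rho_v)\ge q/2,\qquad\operatorname{Tr}(P_v\sigma)\le1/K.$$
By independence, for each $v$,
$$\mathbb E\sum_{w\ne v}\operatorname{Tr}(P_w\rho_v)\le2N\cdot\frac2{qK}=\frac q{16}.$$
By Markov's inequality, the sum is at most $q/8$ with probability at least $1/2$. So in some outcome this holds for $N$ indices $v$. Keep only those indices, and rename them by the strings in $\{0,1\}^{f+1}$.

For $1\le i\le f+1$, let $S_i=\sum_{w:\,w_i=1}P_w$ and $E_i=S_i(I+S_i)^{-1}$.

- If $v_i=1$, then $S_i\succeq P_v$. Operator monotonicity gives $E_i\succeq P_v/2$, so $\operatorname{Tr}(E_i\rho_v)\ge q/4$.
- If $v_i=0$, then $\operatorname{Tr}(E_i\rho_v)\le\operatorname{Tr}(S_i\rho_v)\le q/8$.

Thus $f+1$ measurements are $(q/16)$-shattered, a contradiction.

For the second claim, note that $\operatorname{Tr}(\rho-K\sigma)_+$ is continuous and convex in $\sigma$. By the first claim and the minimax theorem, every finite subset of $\mathcal U$ is $(K,q)$-dominated. The set of states $\sigma$ is compact, so one $\sigma$ works for all of $\mathcal U$. ∎

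## 4 Domination implies online learning

The goal of this section is the following theorem.

**Theorem 4.1.** *For every class $\mathcal U$ and $0<\gamma\le1$,*
$$\mathsf{sfat}_\gamma(\mathcal U)\lesssim\frac1{\gamma^2}\left(1+\int_0^1\sqrt{\mathsf{fat}_{\max\{q,\gamma\}/16}(\mathcal U)}\;dq\right)^2\lesssim\frac{1+\mathsf{fat}_{\gamma/16}(\mathcal U)}{\gamma^2}.$$

Section 4.1 bounds the variation of an approximately dominated martingale. Section 4.2 deduces the theorem, and Section 4.3 shows that it is tight.

### 4.1 The variation of a dominated martingale

We first treat a product with one dominated factor. The proof combines a change of density, in the spirit of [JP08], with martingale convexity in Schatten classes, as in [RX16].

**Lemma 4.2.** *Let $p>2$, and fix $\sigma\succeq0$ with $\operatorname{Tr}\sigma\le1$. Let $B,C$ be matrix-valued functions on $\{\pm1\}^L$ with $BB^\dagger\preceq2^p\sigma$ everywhere and $\mathbb E(\|B\|_2^2+\|C\|_2^2)\le w$. Then*
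$$\mathsf V(BC^\dagger)\le4\sqrt{p/L}\,(w+2^{-p}).$$

*Proof.* Let $M=BB^\dagger$, and write $B=M^{1/2}U$ with $U$ unitary. By Fact 2.2(1), $M^{2/p}\preceq4\sigma^{2/p}$. So $M^{1/p}=2\sigma^{1/p}G$ for a contraction $G$, and
$$BC^\dagger=2\sigma^{1/p}W,\qquad W=GM^{1/2-1/p}UC^\dagger.$$
Let $s=p/(p-1)$. Hölder's inequality gives
$$\|W\|_s\le\|B\|_2^{1-2/p}\|C\|_2\le(\|B\|_2^2+\|C\|_2^2)^{1/s}.$$

Write $\mathsf N(Z)=(\mathbb E\|Z\|_s^s)^{1/s}$, so that $\mathsf N(W)\le w^{1/s}$. Up to normalization, $\mathsf N$ is the Schatten $s$-norm of a block-diagonal matrix, so Fact 2.2(4) applies to it. Apply that fact to $W_{t-1}$ and $W_t-W_{t-1}$. Their sum and difference have the same distribution, as one sees by flipping $\xi_t$. Hence
$$\mathsf N(W_t)^2\ge\mathsf N(W_{t-1})^2+(s-1)\,\mathsf N(W_t-W_{t-1})^2.$$
Summing over $t$ gives $\sum_t\mathsf N(W_t-W_{t-1})^2\le p\,w^{2/s}$.

The matrix $\sigma$ is fixed and $\|\sigma^{1/p}\|_p\le1$. The Hölder and Cauchy–Schwarz inequalities therefore give
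$$\mathsf V(BC^\dagger)\le\frac2L\sum_t\mathsf N(W_t-W_{t-1})\le2\sqrt{p/L}\;w^{1-1/p}.$$
To finish, note that $w^{1-1/p}=2w^{1-1/p}(2^{-p})^{1/p}\le2(w+2^{-p})$. ∎

**Lemma 4.3** (Key lemma). *Let $X$ be a state-valued function on $\{\pm1\}^L$, and fix $\sigma\succeq0$ with $\operatorname{Tr}\sigma\le1$. Let $\ell\ge1$ and $q_j=\mathbb E\operatorname{Tr}(X-2^{\ell4^j}\sigma)_+$. For every integer $J\ge0$,*
$$\mathsf V(X)\le q_J+56\sqrt{\ell/L}\,\Big(1+\sum_{j=0}^{J-1}2^jq_j\Big).$$

*Proof.* Lemma 2.4 gives matrix-valued functions $A_j$ such that $A_jA_j^\dagger\preceq2^{\ell4^j}\sigma$ and such that $R_j=X^{1/2}-A_j$ satisfies $\mathbb E\|R_j\|_2^2\le q_j$. Set $A_{-1}=0$, $R_{-1}=X^{1/2}$ and $q_{-1}=1$. Define
$$B_j=R_{j-1}-R_j=A_j-A_{j-1},\qquad C_j=R_{j-1}+R_j.$$
Then $R_{j-1}R_{j-1}^\dagger-R_jR_j^\dagger=\frac12(B_jC_j^\dagger+C_jB_j^\dagger)$. Telescoping gives
$$X=R_JR_J^\dagger+\frac12\sum_{j=0}^J\big(B_jC_j^\dagger+C_jB_j^\dagger\big).\tag{1}$$

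The first term has variation at most $q_J$, by Lemma 2.1(1). For the other terms, let $p_j=\ell4^j+2\le3\ell4^j$. We have
$$B_jB_j^\dagger\preceq2A_jA_j^\dagger+2A_{j-1}A_{j-1}^\dagger\preceq2^{p_j}\sigma.$$
The parallelogram law gives $\mathbb E(\|B_j\|_2^2+\|C_j\|_2^2)\le2q_{j-1}+2q_j\le4q_{j-1}$. By Lemma 4.2,
$$\mathsf V(X)\le q_J+4\sqrt{3\ell/L}\,\sum_{j=0}^J2^j\big(4q_{j-1}+2^{-p_j}\big).$$
The last sum is at most $5+8\sum_{j=0}^{J-1}2^jq_j$, and $32\sqrt3<56$. ∎

With $J=0$, the lemma already shows that a $(K,\gamma)$-dominated class with $K\ge2$ has $\mathsf{sfat}_\gamma\lesssim(\log K)/\gamma^2$.

### 4.2 The mistake bound

*Proof of Theorem 4.1.* Let $T=\mathsf{sfat}_\gamma(\mathcal U)\ge1$, and take $X$ from Lemma 2.1(3). Apply Lemma 4.3 with $\sigma=\mathbb EX$ and $\ell=1$. Let $J$ be the least index with $q_J\le\gamma$; it exists by Theorem 3.1.

Suppose that $j<J$ and $q_j>q$. Then $q_j>\max\{q,\gamma\}$, so Theorem 3.1 forces $4^j<\log K_{\max\{q,\gamma\}}$. Therefore
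$$\sum_{j<J}2^jq_j=\int_0^1\sum_{j<J:\ q_j>q}2^j\,dq\le2\int_0^1\sqrt{\log K_{\max\{q,\gamma\}}}\;dq.$$
The integrand is at most $\sqrt{\mathsf{fat}_{\max\{q,\gamma\}/16}}+\sqrt{7+2\log(1/q)}$, and the second term is integrable. Since $\mathsf V(X)\ge2\gamma$, we get
$$\gamma\le\mathsf V(X)-q_J\lesssim T^{-1/2}\Big(1+\int_0^1\sqrt{\mathsf{fat}_{\max\{q,\gamma\}/16}}\;dq\Big).$$
This is the first inequality. The second holds because $\mathsf{fat}$ is non-increasing in the scale. ∎

**Corollary 4.4.** *Let $\zeta\le1/80$, and suppose that $\mathcal U$ has a $(\zeta,1/4)$-PAC learner using $m\ge1$ examples. Then $\mathcal U$ has an online learner that, given $16\zeta$-accurate feedback, errs by more than $80\zeta$ in only $O(m\,\zeta^{-2}\log(1/\zeta))$ rounds.*

*Proof.* We bound $d=\mathsf{fat}_\zeta(\mathcal U)$ by a standard counting argument (compare [BLW96]). Let $D$ be uniform on $d$ shattered measurements, and round all labels to a grid of at most $6/\zeta$ points. Fix the sampled measurements and the learner's coins so that it succeeds on at least $3/4$ of the $2^d$ shattering states.

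The learner now has at most $(6/\zeta)^m$ possible outputs. An output that is accurate for a state determines $3/4$ of that state's sign pattern. So each output is accurate for at most $\sum_{i\le d/4}\binom di\le2^{0.82d}$ of the states. Hence $d\lesssim m\log(1/\zeta)$. Apply Theorem 4.1 with $\gamma=16\zeta$, and then the mistake bound from Section 2.1. ∎

### 4.3 The factor $1/\gamma^2$ is necessary

**Theorem 4.5.** *For every $0<\gamma\le1/2$ and integer $L\ge1$, there is a class of commuting states with $\mathsf{sfat}_\gamma\ge L$ and with $\mathsf{fat}_\eta\lesssim\gamma^2L+\log(1/\eta)$ for all $0<\eta\le1/2$.*

Taking $L=\lceil f/\gamma^2\rceil$ gives the second half of Result 1.1.

*Proof.* Let $x=(x_u)$ consist of independent uniform signs, one for each sign string $u$ of length less than $L$. For $|u|\le L$, define the probability density
$$p_u(x)=\prod_{t\le|u|}(1+2\gamma\,u_t\,x_{u_{<t}}).$$
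The class consists of the diagonal states $\rho_v$ with densities $p_v$, for the leaves $v\in\{\pm1\}^L$. Under $\rho_v$, the event $x_{v_{<t}}=1$ has probability $\frac12+\gamma v_t$. So $\mathsf{sfat}_\gamma\ge L$.

Suppose that $E_1,\dots,E_d$ are $\eta$-shattered, with $d\ge1$. List the $2^d$ shattering leaves in lexicographic order. Consecutive leaves have different patterns, so some coordinate $i$ of the pattern changes at least $(2^d-1)/d$ times. Choose a subsequence of $2N\ge(2^d-1)/d$ leaves on which this coordinate alternates. Give these leaves weights $\lambda(v)=\pm1/N$ according to its sign, and give all other leaves weight zero. Then
$$\sum_v\lambda(v)\operatorname{Tr}(E_i\rho_v)\ge2\eta.$$

Let $\lambda(u)$ be the total weight of the leaves that extend $u$. These leaves form an interval in the order, so $|\lambda(u)|\le1/N$. Also $\sum_{|u|=t}|\lambda(u)|\le2$ for each $t$. Hence $\sum_{1\le|u|\le L}\lambda(u)^2\le2L/N$.

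The functions $p_ux_u$ are orthogonal in $L^2$, and their squared norms are at most $e^{4\gamma^2L}$. Expanding $p_v=1+2\gamma\sum_tv_t\,p_{v_{<t}}x_{v_{<t}}$ gives
$$\sum_v\lambda(v)p_v=2\gamma\sum_{|u|<L}\big(\lambda(u{+})-\lambda(u{-})\big)\,p_ux_u,$$
where $u{+}$ and $u{-}$ are the children of $u$. The left side has $L^1$ norm at least $2\eta$. Comparing with the $L^2$ norm of the right side,
$$4\eta^2\le16\gamma^2Le^{4\gamma^2L}/N\le4e^{8\gamma^2L}/N.$$
Thus $(2^d-1)/d\le2e^{8\gamma^2L}/\eta^2$, which gives the claim. ∎

## 5 Non-adaptive regret bounds imply adaptive regret bounds

We now compare the two Rademacher complexities directly.

**Theorem 5.1.** *For every $\mathcal U$ and $T$, with $r=\max\{\mathsf{Rad}_T(\mathcal U),T^{-1/2}\}$,*
$$\mathsf{SRad}_T(\mathcal U)\lesssim r\sqrt{\log(2/r)}.$$

### 5.1 Proof of the upper bound

We may assume $r\le1/2$. Let $J=\lfloor\log(1/r)\rfloor$, so that $J\ge1$, $4^J\le T$ and $2^{-J}\le2r$. Put
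$$k=\lfloor T/4^J\rfloor,\qquad k_j=k4^j.$$
Fix $X:\{\pm1\}^T\to\mathcal U$. By Lemma 2.1(2), it suffices to show that $\mathsf V(X)\lesssim r\sqrt J$. We will define a number $S$ and prove that
$$\mathsf V(X)\lesssim\sqrt J\,2^{-J}(1+S)\qquad\text{and}\qquad2^{-J}S\lesssim\mathsf{Rad}_T+T^{-1/2}.\tag{2}$$
These two bounds give the theorem.

#### 5.1.1 Choosing one level in each block

Split the $T$ signs into $J$ consecutive blocks, with lengths $L_b$ between $T/(2J)$ and $2T/J$. Let $Y_b$ be the conditional expectation of $X$ given the first $b$ blocks. For $1\le b\le J$, define
$$\sigma_b=\sum_{a=0}^{b-1}2^{a-b}Y_a,\qquad q_{b,j}=\mathbb E\operatorname{Tr}\big(Y_b-2^{8k_j}\sigma_b\big)_+.$$
Once the first $b-1$ blocks are fixed, $\sigma_b$ is a fixed matrix of trace at most 1. Apply Lemma 4.3 to $Y_b$ as a function of block $b$, with $\ell=8k$. Here $\sqrt{\ell/L_b}\le4\sqrt J\,2^{-J}$. The remainder $q_{b,J}$ is at most $q_{b,J-1}$, so the term $j=J-1$ absorbs it. Average over the earlier blocks, and sum over $b$ with weights $L_b/T$. This gives
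$$\mathsf V(X)\lesssim\sqrt J\,2^{-J}\Big(1+\frac1J\sum_{b=1}^J\sum_{j=0}^{J-1}2^jq_{b,j}\Big).\tag{3}$$

The difference $b-j$ takes fewer than $2J$ values. Fix a value $c$ for which the diagonal $b=j+c$ carries at least a $1/(2J)$ fraction of the double sum. We call the indices $j$ on this diagonal *levels*.

For a level $j$ and $b=j+c$, let $\Pi_j$ project onto the positive eigenspace of $Y_b-2^{8k_j}\sigma_b$. It is a function of the first $b$ blocks. Put $g_j=\mathbb E\operatorname{Tr}(\Pi_jY_b)$. Then
$$g_j\ge q_{b,j},\qquad\mathbb E\operatorname{Tr}(\Pi_jY_a)\le2^{b-a}\,2^{-8k_j}g_j\quad(0\le a<b).\tag{4}$$
The second bound uses $Y_a\preceq2^{b-a}\sigma_b$ and $2^{8k_j}\operatorname{Tr}(\Pi_j\sigma_b)\le\operatorname{Tr}(\Pi_jY_b)$.

Next we thin out the levels. Select the highest level. Then move downwards, and select $j$ whenever $g_j>16g_{j'}$, where $j'$ is the level selected last. Let $\mathcal J$ be the set of selected levels, and put
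$$S=\sum_{j\in\mathcal J}2^jg_j.$$
By construction,
$$\sum_{j'\in\mathcal J,\ j'>j}g_{j'}\le g_j/15\qquad(j\in\mathcal J).\tag{5}$$
The levels skipped immediately below a selected level $j'$ contribute at most $16\cdot2^{j'}g_{j'}$ to $\sum_j2^jg_j$. Hence $\sum_j2^jq_{j+c,j}\le17S$, and (3) gives the first half of (2).

#### 5.1.2 A random tree code

The construction is a form of superposition coding [Cov72]. Build a rooted tree of depth $J$. A node at depth $b-1$ has $2^{k_j}$ children if $b=j+c$ for some $j\in\mathcal J$, and has one child otherwise. For $j\in\mathcal J$, call the nodes at depth $j+c$ the *level-$j$ nodes*. There are at most $2^{2k_j}$ of them.

Label each edge into depth $b$ with an independent uniform string in $\{\pm1\}^{L_b}$. For a leaf $z$, let $\rho_z\in\mathcal U$ be the value of $X$ on the labels along the path to $z$. For a level-$j$ node $v$, let $P_v$ be the value of $\Pi_j$ on the labels along the path to $v$.

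Fix a leaf $z$ and a level-$j$ node $v$, and let $b=j+c$.

- If $v$ lies on the path to $z$, then $\mathbb E\operatorname{Tr}(P_v\rho_z)=g_j$.
- Otherwise, let $a<b$ be the depth of their last common ancestor. Given the labels down to that ancestor, $\rho_z$ is independent of $P_v$ and has mean $Y_a$. The ancestor has more than one child, so $a+1\ge c$, and hence $b-a\le j+1$. By (4), $\mathbb E\operatorname{Tr}(P_v\rho_z)\le2^{j+1-8k_j}g_j$.

Summing over the level-$j$ nodes off the path gives
$$\sum_{v\text{ off the path}}\mathbb E\operatorname{Tr}(P_v\rho_z)\le2^{j+1-6k_j}g_j\le g_j/32.\tag{6}$$

Now apply Lemma 2.5 to all the $P_v$, in a fixed order with *higher levels first*. By (5), those tests accept more rarely, so they disturb the later ones only slightly. Let
$$w(v,z)=\mathbb E\operatorname{Tr}(\Lambda_v\rho_z).$$
These numbers are nonnegative, and $\sum_vw(v,z)\le1$. If $v$ is the level-$j$ node on the path to $z$, then (5) and (6) give
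$$w(v,z)\ge\frac{g_j}2-\frac{g_j}{32}-\frac{33}{32}\cdot\frac{g_j}{15}=\frac25\,g_j.\tag{7}$$

#### 5.1.3 The non-adaptive measurements

Give each node $v$ at a selected level an independent uniform vector $s_v\in\{\pm1\}^T$. Define the measurements
$$E_t=\frac12\Big(I+\sum_vs_{v,t}\Lambda_v\Big),\qquad1\le t\le T.$$

Draw a fresh $\xi\in\{\pm1\}^T$, independent of these measurements, and let $Z_v=\langle s_v,\xi\rangle$. The $Z_v$ are independent sums of $T$ random signs, and they are independent of the edge labels. Choose a leaf $z$ by walking down from the root. At each branching, take the child with the largest $Z_v$, breaking ties uniformly. Since $\rho_z\in\mathcal U$,
$$2T\,\mathsf{Rad}_T\ge2\,\mathbb E\sum_t\xi_t\operatorname{Tr}(E_t\rho_z)=\mathbb E_z\sum_v\mathbb E[Z_v\mid z]\;w(v,z).\tag{8}$$

Let $v$ have level $j$. Write $M=2^{k_j}$, and let $\mu_j$ be the expected maximum of $M$ independent copies of $Z_v$. There are three cases.

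**Case 1:** $v$ is on the path to $z$. Then $\mathbb E[Z_v\mid z]=\mu_j$. Since $1\le k_j\le T$, Fact 2.3(2) gives $\mu_j\gtrsim\sqrt{k_jT}\gtrsim2^{j-J}T$.

**Case 2:** $v$ is a sibling of a node on the path. By symmetry, the conditional expectations of the $M$ siblings sum to zero. So $\mathbb E[Z_v\mid z]=-\mu_j/(M-1)$. This is at least $-2\sqrt T$, because $\mu_j\le\sqrt{MT}$ and $M\ge2$.

**Case 3:** the parent of $v$ is off the path. Then the event of reaching $z$ does not involve $Z_v$, so $\mathbb E[Z_v\mid z]=0$.

Substituting these values and (7) into (8) gives
$$2T\,\mathsf{Rad}_T+2\sqrt T\ge\frac25\sum_{j\in\mathcal J}\mu_jg_j\gtrsim2^{-J}TS.$$
This is the second half of (2), and Theorem 5.1 follows. ∎

### 5.2 The factor $\sqrt{\log(1/r)}$ is necessary

**Theorem 5.2.** *Whenever $T^{-1/2}\le r\le1/4$, there is a class of commuting states with $\mathsf{Rad}_T\le10r$ and $\mathsf{SRad}_T\gtrsim r\sqrt{\log(1/r)}$.*

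*Proof.* Let $k=\lfloor r^2T\rfloor$, $J=\lfloor\frac12\log(1/r)\rfloor$ and $k_j=k4^j$. Then $k,J\ge1$ and $Jk_J\le T$. The states are indexed by bit strings $\theta$ of length $\sum_{j=1}^Jk_j/2$.

The state $\rho_\theta$ is the following distribution. For each $1\le j\le J$, with probability $2^{-j}$ it outputs $(j,h,h(\theta))$, where $h$ is a uniformly random function from strings to $\{0,1\}^{k_j}$. With the remaining probability it outputs a blank symbol.

**Adaptive measurements.** Split $\theta$ into segments of lengths $k_J/2,\dots,k_1/2$, in this order. Let $w_j$ be the largest odd integer that is at most $T/(Jk_j)$. Determine the bits of $\theta$ in order, taking each bit of segment $j$ to be the majority of $w_j$ fresh signs. This uses at most $T$ signs. Put $E_t=0$ in the unused rounds.

While a bit $\theta_i$ of segment $j$ is being determined, use the following test. It accepts only outputs $(j,h,y)$ with this value of $j$. It accepts such an output if $y=h(\theta')$ for some $\theta'$ that agrees with the earlier bits and has $\theta'_i=1$. There are at most $2^{k_j-1}$ such strings $\theta'$.

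The acceptance probability depends only on $\theta_i$. It equals $2^{-j}$ if $\theta_i=1$, and it is at most $2^{-j-1}$ otherwise. By Fact 2.3(1), each of the $w_j$ rounds has $\mathbb E\,\xi_t\operatorname{Tr}(E_t\rho_\theta)\gtrsim2^{-j}/\sqrt{w_j}$. Hence
$$T\,\mathsf{SRad}_T\gtrsim\sum_{j=1}^J2^{-j}k_j\sqrt{w_j}\gtrsim\sqrt{JkT}\gtrsim rT\sqrt J.$$

**Fixed measurements.** Fix $E_1,\dots,E_T$ and any map $\xi\mapsto\theta(\xi)$. Let $\pi_\theta=\Pr[\theta(\xi)=\theta]$ and $u_\theta=\mathbb E[\xi\,1_{\theta(\xi)=\theta}]\in\mathbb R^T$. Note that $\sum_\theta u_\theta=0$. Applying Cauchy–Schwarz separately for each output $\omega$ gives
$$\mathbb E\sum_t\xi_t\operatorname{Tr}(E_t\rho_{\theta(\xi)})\le\sqrt T\sum_\omega\Big\|\sum_\theta\rho_\theta(\omega)u_\theta\Big\|_2=\sqrt T\sum_{j=1}^J2^{-j}\,\mathbb E_h\Big\|\sum_\theta\beta_{j,\theta}u_\theta\Big\|_2,$$
where $\beta_{j,\theta}=2^{k_j}1_{h(\theta)=0}-1$. For fixed $j$, these variables are independent and centered, with $\mathbb E|\beta_{j,\theta}|\le2$ and $\mathbb E\beta_{j,\theta}^2\le2^{k_j}$.

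Call $\theta$ *light* at level $j$ if $\pi_\theta\le2^{-2k_j}$, and *heavy* otherwise. By Fact 2.3(3) and the inequality $\pi\ln(1/\pi)\le\sqrt\pi$, the light strings contribute at most
$$\Big(2^{k_j}\sum_{\theta\text{ light}}2\pi_\theta^{3/2}\Big)^{1/2}\le\sqrt2$$
to the expected norm at level $j$.

Now let $a_\theta=\log(1/\pi_\theta)$. We may assume $0<\pi_\theta<1$, since otherwise $u_\theta=0$. A heavy string contributes at most $2\|u_\theta\|_2\le2\pi_\theta\sqrt{2a_\theta}$. It is heavy only when $2^{-j}<\sqrt{2k/a_\theta}$, and these weights $2^{-j}$ sum to at most $2\sqrt{2k/a_\theta}$. So its weighted contribution over all levels is at most $8\pi_\theta\sqrt k$.

Altogether, $T\,\mathsf{Rad}_T\le\sqrt T(\sqrt2+8\sqrt k)\le10rT$. ∎

## 6 Applications of our results

### 6.1 Fat-shattering dimension bounds Holevo capacity

Recall that $\chi(\mathcal U)$ is the supremum of $\mathbb E\,D(X\,\|\,\mathbb EX)$ over finitely supported random states $X$ in $\mathcal U$. Here $D(\cdot\|\cdot)$ is relative entropy in bits.

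**Theorem 6.1.** *Every class $\mathcal U$ satisfies the following.*

1. *$\chi(\mathcal U)\le12+16\int_0^{1/16}\mathsf{fat}_\gamma(\mathcal U)\,d\gamma$.*
2. *For $0<\eta\le1/2$, there is a class $\mathcal U'$ such that every state of $\mathcal U$ is within trace distance $\eta$ of a state of $\mathcal U'$, and $\chi(\mathcal U')\le\mathsf{fat}_{\eta^2/16}(\mathcal U)+4\log(1/\eta)+9$.*

*Proof.* (1) Frenkel's formula [Fre23], in the form given in [HT24], states that
$$D(\rho\|\sigma)\ln2=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\lambda\sigma)_+}{\lambda}+\frac{\operatorname{Tr}(\sigma-\lambda\rho)_+}{\lambda^2}\Big)d\lambda.$$
The second term integrates to at most 1. Let $Q(s)=\mathbb E\operatorname{Tr}(X-2^s\,\mathbb EX)_+$. By Theorem 3.1, $Q(s)>q$ implies $s<\log K_q$. Therefore
$$\mathbb E\,D(X\,\|\,\mathbb EX)\le\log e+\int_0^\infty Q(s)\,ds\le\log e+\int_0^1\log K_q\,dq.$$
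The right side equals $7+3\log e+16\int_0^{1/16}\mathsf{fat}_\gamma\,d\gamma$, and $7+3\log e<12$.

(2) Let $K=K_{\eta^2}$, and let $\sigma$ be the dominating state from Theorem 3.1. For $\rho\in\mathcal U$, Lemma 2.4 gives $A$ with $AA^\dagger\preceq K\sigma$ and $\|\rho^{1/2}-A\|_2\le\eta$. Put $\rho'=AA^\dagger/\|A\|_2^2$.

Viewed as vectors, $\rho^{1/2}$ and $A/\|A\|_2$ purify $\rho$ and $\rho'$. The trace distance between these two pure states is the distance from $\rho^{1/2}$ to the line spanned by $A$, which is at most $\eta$. Since $\|A\|_2\ge1/2$, we also have $\rho'\preceq4K\sigma$. So the class $\mathcal U'$ of all such $\rho'$ has $\chi(\mathcal U')\le\sup_{\rho'}D(\rho'\|\sigma)\le\log(4K)$. ∎

In the other direction, any class $\mathcal U'$ that approximates $\mathcal U$ in this way gives $\mathsf{sfat}_{2\eta}(\mathcal U)\le\mathsf{sfat}_\eta(\mathcal U')\lesssim\chi(\mathcal U')/\eta^2$, by [AQS21].

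### 6.2 PAC learning implies pure differential privacy

**Theorem 6.2.** *Let $0<\zeta,\alpha,\varepsilon\le1$ and $f=\mathsf{fat}_{\zeta/160}(\mathcal U)$. Then $\mathcal U$ has an $\varepsilon$-DP $(\zeta,\alpha)$-PAC learner with sample complexity*
$$O\!\left(\frac{2^f\,(f+\log(2/\zeta))\,\log(2/\alpha)}{\zeta^4\,\alpha\,\varepsilon}\right).$$

*Proof.* We first show that the class is approximately linear in a Hilbert space. Let $q=\zeta/10$ and $K=K_q$, and let $\sigma$ be the dominating state. For $\rho\in\mathcal U$, take $A=(K\sigma)^{1/2}G$ from Lemma 2.4. Put $R=\rho^{1/2}-A$ and $C=\rho^{1/2}+R$. As in (1), $\rho=RR^\dagger+\frac12(AC^\dagger+CA^\dagger)$, where $\operatorname{Tr}RR^\dagger\le q$. In the real Hilbert–Schmidt inner product, this gives
$$\big|\operatorname{Tr}(E\rho)-\langle\phi(E),w_\rho\rangle\big|\le q,\qquad\phi(E)=\sigma^{1/2}E,\quad w_\rho=\sqrt K\,GC^\dagger.$$
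Here $\|\phi(E)\|_2\le1$ and $\|w_\rho\|_2\le2\sqrt K$.

The rest is the known combination of random projection and the exponential mechanism [NUZ20]. Independently of the data, draw a Gaussian Johnson–Lindenstrauss map $\Phi$ into dimension $d=O(K\zeta^{-2}\log(2/\alpha))$. For each $E$, with probability at least $1-\alpha/200$,
$$\|\Phi\phi(E)\|\le2,\qquad\|\Phi w_\rho\|\le4\sqrt K,\qquad|\langle\Phi\phi(E),\Phi w_\rho\rangle-\langle\phi(E),w_\rho\rangle|\le q.$$
By Markov's inequality, with probability at least $9/10$ these bounds hold outside a set of $D$-measure $\alpha/20$.

Let $\mathcal H$ consist of the functions $E\mapsto\langle\Phi\phi(E),u\rangle$, clipped to $[0,1]$, where $u$ ranges over a $(q/2)$-net of the ball of radius $4\sqrt K$. Then $\log|\mathcal H|\lesssim d\log(K/\zeta)$. Some $h^*\in\mathcal H$ is $3q$-accurate outside the exceptional set.

Score each $h\in\mathcal H$ by the number of examples with $|h(E_i)-y_i|>5q$. This score has sensitivity 1, so the exponential mechanism [MT07] selects a hypothesis with $\varepsilon$-DP. Let $m$ be a large constant times $\log|\mathcal H|/(\alpha\varepsilon)$.

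The labels are $2q$-accurate. By Chernoff and union bounds, with probability at least $0.95$, the score of $h^*$ is at most $\alpha m/4$, and every hypothesis that violates the PAC guarantee has score at least $\alpha m/2$. In that case the mechanism avoids all such hypotheses with probability at least $0.95$. The total failure probability is below $1/4$. Substituting $K=O(2^f/\zeta^2)$ gives the stated bound. ∎

An exponential dependence on $f$ cannot be avoided. At small constant accuracy, the class of all $n$-qubit states has $f=O(n)$ [Aar07] and classical one-way communication complexity $\Omega(2^{n/2})$ [GKK+07, GS19]. The latter is a lower bound for pure private learning [AQS21, Section 5.1].
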